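# Unseen Clusters: On Forecasting Bounds for Data Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering model is expected to say something about data that have not been collected yet. This paper asks how much it can say. Given $n$ independent points from an unknown distribution on $\mathbb R^d$, how well can one predict the number of single-linkage clusters, or the persistence diagram, of the same dataset after it has grown to $N$ points? When distinct points never share a cluster, this is the unseen species problem. We prove that geometry preserves the horizon of that problem but destroys its accuracy. In every dimension and homological degree, an error $o(N)$ is attainable uniformly over all distributions if and only if $N=o(n\log n)$. For $N=\lceil tn\rceil$ and any fixed $t>1$, the optimal error in the number of clusters is $N^{1-\Omega(1)}$ on the line, but $N/(\log N)^{1+o(1)}$ in every dimension $d\ge2$. Predicting the effect of one percent more planar data to within $\varepsilon N$ therefore takes $\exp(\varepsilon^{-1+o(1)})$ points in the worst case. The lower bound hides a bit in a planar point cloud by a secret sharing scheme whose partial sums stay small.

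**Keywords:** Data Clustering · Persistent Homology · Unseen Species · Minimax Risk · Secret Sharing

## 1. Introduction

Learning guarantees compare what an algorithm finds in a sample with what it will find in new data. Data Clustering has no labels on which to base this comparison, so one compares the structures themselves. Carlsson and Mémoli [2] do so for single-linkage dendrograms, which converge once the sample is dense in the support of the distribution.

Vaz, de Mello and Grossi [1] instead fix a neighborhood of each point and follow the homology of the union of these neighborhoods as new samples are included. Their generalization measure is the difference between the Betti numbers before and after the inclusion. Their Coarse-Refinement dilemma is that this difference is large at fine scales, while coarse scales lose the structure of the data. To bound the difference, they model the Betti number as a martingale in the sample size, so that its present value is the forecast of its future value.

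At fine scales that forecast is wrong. If the distribution is uniform on $N$ distant points, then $i$ samples form $N(1-(1-1/N)^i)$ clusters on average. This change is perfectly regular, however, and a scale whose evolution can be predicted is still informative. We therefore ask: *when homology changes under data inclusion, how far ahead and how accurately can the change be forecast from the data already collected?*

Errors are divided by the final sample size $N$, and nothing is assumed about the distribution. The **main contributions** are:

i) an explicit forecast of the number of clusters, simultaneously at all levels of the dendrogram, with error $O(N/(n\log n))$ (Theorem 3);

ii) the proof that cluster counts and persistence diagrams can be forecast exactly up to the horizon $N=o(n\log n)$ (Theorems 4 and 7);

iii) the proof that, for every fixed ratio $N/n>1$ and every $d\ge2$, the error $1/\log n$ is optimal up to a power of $\log\log n$, whereas on the line the error is polynomially small (Theorems 3 and 8).

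Section 2 discusses earlier work and Section 3 formulates the problem. Section 4 constructs the forecasts, Section 5 determines their horizon, and Section 6 proves the logarithmic lower bound. Section 7 concludes. Two auxiliary lemmas are proved in the Appendix.

## 2. Related work

If the distribution is supported on well-separated points, clusters are species. Good and Toulmin [3] predicted the number of species up to $N=2n$. Orlitsky, Suresh and Wu [4] and Valiant and Valiant [5] reached $N$ of order $n\log n$, which is optimal [4]. For $N=tn$, Polyanskiy and Wu [6] showed that the optimal normalized error is $n^{-\min(1/2,1/t)}$ up to logarithmic factors. Eriksson [7] gives prediction intervals and extensions to incidence data. Chatterjee, Diaconis and Holmes [8] treat one-step prediction by leave-one-out methods. In species problems, a new observation never merges two earlier classes.

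The closest work is that of Klusowski and Wu [10], on Frank's problem [9] of estimating the number of components of a graph with $V$ vertices from a random induced subgraph. They obtain polynomial rates for chordal graphs, with bounds depending on the maximum degree. By comparing one long cycle with two shorter ones, they also prove a lower bound of order $V/\log V$ when the sampled fraction stays below $1/2$. That argument uses the fact that only an abstract graph is observed, and its range corresponds to $t>2$. Theorem 8 holds for every $t>1$, in the plane, with all coordinates visible. It also extends their lower bound, up to $\log\log$ factors, to every sampled fraction below one (Remark 2).

Normalized persistence diagrams satisfy laws of large numbers for stationary ergodic point processes [11]. Here the distribution is arbitrary and may depend on $n$, so there is no limiting model to fit.

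Several ingredients are borrowed. Discarding large components is due to Chazelle, Rubinfeld and Trevisan [12], and bounding the number of long bars by rounding to a grid appears in [13]. Interpolation by Blaschke products is classical, and complex analysis is applied to species problems in [6]. Section 5 follows the moment-matching method of Wu and Yang [14]. Section 6 uses bounded indistinguishability in the sense of [15], draws a walk by parallel strands as Ambainis et al. [16] do, and controls partial sums through dyadic intervals as in private counting [17]. To our knowledge, the constructions in Lemmas 9 and 10 and their use for clustering are new.

## 3. Formulating the forecasting problem

A *dataset* is a finite multiset $X\subset\mathbb R^d$, and $|X|$ counts multiplicities. Let $U_r(X)$ be the union of the closed balls of radius $r>0$ centered at its points. The number $\beta_0(X,r)$ of components of $U_r(X)$ is the number of single-linkage clusters at distance $2r$.

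Let $x_1,x_2,\dots$ be independent with law $\mu$, and write $X_i=\{x_1,\dots,x_i\}$. A *statistic* is a measurable real function $F$ of datasets with $F(\varnothing)=0$.

**Definition 1 (Forecasting problem).** For $N\ge n\ge2$, the minimax risk of a statistic $F$ is
$$
\mathcal R(F;n,N)=\inf_{\hat F}\ \sup_\mu\ \frac1N\,\mathbb E\,\big|\hat F(x_1,\dots,x_n)-F(X_N)\big|,
$$
where $\mu$ ranges over all Borel probability measures on $\mathbb R^d$. For $F=\beta_0(\cdot,r)$ we write $\mathcal R_d(n,N)$. By scaling, this does not depend on $r$.

**Definition 2 (Persistence statistic).** Fix a degree $p$, a field of coefficients, and $\gamma,\rho>0$. Let $\varphi$ be a continuous function on $\{0\le b\le e<\infty\}$ that vanishes unless $e-b\ge\gamma$ and $e\le\rho$. The associated persistence statistic is
$$
\Phi(X)=\sum_{[b,e)}\varphi(b,e),
$$
summed over the finite bars of the persistence module $r\mapsto H_p(U_r(X))$.

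These are the test functions of the vague topology on persistence diagrams. Both $\Phi$ and $\beta_0(\cdot,r)$ are translation invariant and ignore multiplicities. They are additive over datasets at mutual distance greater than $2\rho$ and $2r$, respectively.

**Remark 1.** Ordinary Betti numbers of positive degree cannot replace $\Phi$. Let $d=2$, $r=1$ and $N=\lceil tn\rceil$ with $t>1$ fixed. Put mass $1/N$ at the origin and spread the rest uniformly on the circle of radius $2$. Without the origin, $U_1$ retracts radially onto a subset of the circle of radius $\sqrt3$, so $\beta_1\le1$. With the origin, the central disc touches every other disc, and $\beta_1=N-O(1)$ in probability. Both outcomes have probability bounded below, given that the origin is absent from $X_n$. Hence $\beta_1/N$ cannot be forecast even when $\mu$ is known.

We write $\Pi_\nu$ for a Poisson process with finite intensity measure $\nu$, and $|\nu|$ for the total mass. If $\nu$ is random, the law of $\Pi_\nu$ includes the average over $\nu$. Total variation distance is $\mathrm{TV}=\frac12\|\cdot\|_1$. Three standard results are used.

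* *Stability* [18]. If two datasets have Hausdorff distance at most $\eta$, their bars can be partially matched so that endpoints move by at most $\eta$ and unmatched bars have length at most $2\eta$.
* *Mecke's formula* [19]. The expected sum of $h(y,\Pi_\nu\setminus y)\ge0$ over ordered $j$-tuples $y$ of distinct members of $\Pi_\nu$ equals $\int\mathbb E\,h(y,\Pi_\nu)\,d\nu^j(y)$. Atoms are allowed.
* *Bounded differences* [20]. If changing one of $n$ independent arguments changes a function by at most $c$, then the centered function is sub-Gaussian with variance factor $nc^2/4$.

## 4. Forecasting bounds for homology groups

Subsampling shows how a statistic grows up to size $n$. We continue this curve analytically to size $N$. Throughout this section $t=N/n$, and $C$ denotes absolute constants.

**Definition 3 (Stability and order).** A statistic $F$ is *$K$-stable* if including one point changes it by at most $K$. It has *order* $(A,k)$ if, for every $\mu$, the function $f(z)=\mathbb EF(\Pi_{z\mu})$ of $z>0$ extends holomorphically to $\operatorname{Re}z>0$ with
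$$
|f(z)|\le A|z|\,\big(|z|/\operatorname{Re}z\big)^k .
$$

The following lemma is proved in the Appendix.

**Lemma 1 (Continuation).** Let $t\ge1$, let $J\ge1$ and $k\ge0$ be integers, and put $z_j=\frac14+\frac j{4J}$ for $0\le j\le J$. There are explicit real numbers $a_j=a_j(t,J,k)$ with $\sum_j|a_j|\le(8e)^J$ such that
$$
\Big|g(t)-\sum_ja_jg(z_j)\Big|\le A\,2^ke^{-J/(4t)}
$$
for every holomorphic $g$ on $\operatorname{Re}z>0$ satisfying $|g(z)|\le A(|z|/\operatorname{Re}z)^k$.

Take $J=\lceil\frac1{10}\log n\rceil$, so that $(8e)^J\le Cn^{0.31}$. Define the forecast
$$
\hat F=N\sum_{j=0}^Ja_j\frac{S_j}{nz_j},\qquad S_j=\sum_{i=0}^n\mathbb P\big(\mathrm{Poi}(nz_j)=i\big)\,F(X_i).\tag{1}
$$

**Lemma 2 (Forecast error).** If $F$ is $K$-stable and has order $(A,k)$, then
$$
\frac1N\,\mathbb E|\hat F-F(X_N)|\le A\,2^kn^{-1/(40t)}+CKn^{-1/6}.
$$

*Proof.* Let $Z$ be Poisson with mean $nz_j\le n/2$. Since $Z\mathbf 1_{Z>n}\le2|Z-\mathbb EZ|$,
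$$
|\mathbb ES_j-f(nz_j)|\le K\,\mathbb E[Z\mathbf 1_{Z>n}]\le2K\sqrt n .
$$
Replacing one sample changes $S_j$ by at most $2K$, so $\mathbb E|S_j-\mathbb ES_j|\le K\sqrt n$. Likewise $\mathbb E|F(X_N)-\mathbb EF(X_N)|\le K\sqrt N$. Stability also gives $|\mathbb EF(X_N)-f(N)|\le K\,\mathbb E|\mathrm{Poi}(N)-N|\le K\sqrt N$.

Apply Lemma 1 to $g(z)=f(nz)/(nz)$, for which $g(t)=f(N)/N$. The normalized error is at most
$$
A2^ke^{-J/(4t)}+12K(8e)^Jn^{-1/2}+2KN^{-1/2}.\qquad\square
$$

For clusters, we apply (1) to the number of small components.

**Theorem 3 (Forecasting cluster counts).** For all $d$ and $N\ge n\ge2$, there is a curve $\hat\beta(r)$, computed from $x_1,\dots,x_n$, such that for every $\mu$
$$
\frac1N\,\mathbb E\sup_{r>0}\big|\hat\beta(r)-\beta_0(X_N,r)\big|\le C\Big(\frac t{\log n}+3^dn^{-1/6}\Big).
$$
On the line, $\mathcal R_1(n,N)\le Cn^{-1/(40t)}$.

*Proof.* Let $F_r(X)$ count the clusters of $U_r(X)$ that contain at most $k$ points. Then
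$$
0\le\beta_0(X_N,r)-F_r(X_N)\le N/(k+1).
$$
A new ball meets at most $3^d$ clusters, because one ball from each gives disjoint balls of radius $r$ inside a ball of radius $3r$. So $F_r$ is $K$-stable with $K=3^d$. By Mecke's formula,
$$
f(z)=\sum_{j=1}^k\frac{z^j}{j!}\int\mathbf 1\{U_r(y)\text{ is connected}\}\,e^{-z\mu(U_{2r}(y))}\,d\mu^j(y).
$$
Taking absolute values termwise gives $|f(z)|\le(|z|/\operatorname{Re}z)^kf(\operatorname{Re}z)$. Moreover $f(x)\le x$ for $x>0$, since there are no more clusters than points. Hence $F_r$ has order $(1,k)$.

Put $v=\log n/(40t)$ and $k=\lfloor v\rfloor$, and let $\hat\beta(r)$ be the forecast (1) of $F_r$. Since
$$
\frac1{k+1}+2^ke^{-v}\le\frac1v+(2/e)^v\le\frac Cv,
$$
Lemma 2 proves the bound for each fixed $r$.

The deterministic estimates in that lemma are uniform in $r$, so only the fluctuations need attention. Take an independent copy $x'$ of the sample $x$. Then
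$$
\mathbb E\sup_r|S_j(r;x)-\mathbb ES_j(r;x)|\le\mathbb E\sup_r|S_j(r;x)-S_j(r;x')|.
$$
Swap each pair $x_i,x_i'$ by an independent fair coin, which preserves the joint law. Given the $2n$ points, the difference on the right is a function of the coins with mean zero and differences at most $4K$. It depends on $r$ only through the intersection graph of the $2n$ balls, so at most $2n^2$ such functions occur. Their expected maximum is therefore at most $CK\sqrt{n\log n}$. The same argument bounds the fluctuations of $F_r(X_N)$ by $CK\sqrt{N\log N}$. The extra logarithms are harmless, because $n^{0.31-0.5}\sqrt{\log n}\le Cn^{-1/6}$.

For $d=1$, count each cluster by its rightmost point, breaking ties with independent uniform marks. Mecke's formula gives
$$
\mathbb E\beta_0(\Pi_{z\mu},r)=z\int\!\!\int_0^1\exp\Big(-z\big[\mu((x,x+2r])+u\,\mu(\{x\})\big]\Big)\,du\,d\mu(x).
$$
So $\beta_0(\cdot,r)$ itself has order $(1,0)$, and Lemma 2 applies without truncation. $\square$

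A large cluster may carry many homology classes of positive degree, so the same truncation is not available for them. We cut space into cubes instead.

**Theorem 4 (Forecasting persistence).** For every persistence statistic $\Phi$, if $N=o(n\log n)$ then $\mathcal R(\Phi;n,N)\to0$.

*Proof.* The hypothesis gives $n^{-1/(40t)}\to0$. By Lemma 2, it suffices to find, for each $\varepsilon>0$, a stable statistic $F$ of some finite order with $|F(X)-\Phi(X)|\le\varepsilon|X|$ for all $X$.

*Rounding.* Let $X^\eta$ be obtained by rounding all coordinates down to the lattice $(\eta/\sqrt d)\mathbb Z^d$. Each point moves by at most $\eta$. The homology of a union of balls is that of its Čech complex. For subsets of this lattice and radii at most $\rho+\gamma$, each vertex of the complex lies in at most $D_\eta$ simplices, for some constant $D_\eta$. Thus $X^\eta$ has at most $D_\eta|X|$ bars ending by $\rho+\gamma$.

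Let $\eta\le\eta_0=\gamma/8$. Both $X$ and $X^\eta$ are within $\gamma/4$ of $X^{\eta_0}$. By stability, each has at most $D_{\eta_0}|X|$ bars on which $\varphi\ne0$. Matching $X$ with $X^\eta$ gives
$$
|\Phi(X)-\Phi(X^\eta)|\le2D_{\eta_0}\,\omega(\eta)\,|X|,
$$
where $\omega$ is the modulus of continuity of $\varphi$ in the maximum norm. Fix $\eta$ so that this is at most $\varepsilon|X|/3$, and put $\Psi(X)=\Phi(X^\eta)$.

On the lattice, only finitely many radii up to $\rho$ can be endpoints of bars. So $\Psi$ is a fixed finite linear combination of persistent Betti numbers
$$
\dim(Z_r+B_s)-\dim B_s,\qquad r\le s\le\rho,
$$
where $Z_r$ and $B_s$ are the spaces of $p$-cycles and $p$-boundaries at the indicated radii. A new vertex enlarges each of these spaces by at most $D_\eta$ dimensions. Hence $\Psi$ is $K$-stable for some $K$.

*Cutting.* Fix a multiple $R>2\rho$ of the lattice mesh and an integer $\ell\ge2$. For $0\le v<\ell$, let $\mathcal Q_v$ consist of the cubes
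$$
R\big(v\mathbf 1+\ell a+[0,\ell-1)^d\big),\qquad a\in\mathbb Z^d .
$$
Rounding preserves each cube, and $\Psi$ is additive over the cubes of one family. Every point of $\mathbb R^d$ is missed by at most $d$ families. If a cube contains $V$ lattice points, then $|\Psi(X\cap Q)|\le K\min(|X\cap Q|,V)$. Set
$$
F(X)=\frac1\ell\sum_{v}\sum_{Q\in\mathcal Q_v}\Psi(X\cap Q)\,\mathbf 1\{|X\cap Q|\le k\}.
$$
This statistic is $2KV$-stable, and $|F(X)-\Psi(X)|\le K(d/\ell+V/k)|X|$. Choose first $\ell$ and then $k$ so that the last bound is at most $2\varepsilon|X|/3$.

Finally, the Poisson mean of the term indexed by $Q$ is
$$
e^{-z\mu(Q)}\sum_{j=1}^k\frac{z^j}{j!}\int_{Q^j}\Psi\,d\mu^j .
$$
Since $|\Psi|\le Kj$ on $Q^j$, its modulus is at most $(|z|/\operatorname{Re}z)^kK\mu(Q)\operatorname{Re}z$. The sum over cubes converges locally uniformly, and $F$ has order $(K,k)$. $\square$

## 5. The forecasting horizon

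Both lower bounds use many distant copies of a small random configuration. There are two versions of it, which look alike now but differ later.

**Lemma 5 (Two hypotheses).** Let $F$ be $\beta_0(\cdot,r)$ or a persistence statistic. Let $n\to\infty$, $N\ge n$, and let $\theta=\theta_n$ satisfy $\liminf\theta N/n>1$. Suppose that for each $n$ there are random measures $\nu_0,\nu_1$ on a finite set $S$, and a number $1\le B=N^{o(1)}$, such that:

(a) $|\nu_0|,|\nu_1|\le B$, $\ \mathbb E|\nu_0|=\mathbb E|\nu_1|=:W$, and $F$ is $B$-stable on datasets in $S$;

(b) $\Delta:=|\mathbb EF(\Pi_{\nu_0})-\mathbb EF(\Pi_{\nu_1})|\ge1/B$;

(c) $\mathrm{TV}(\Pi_{\theta\nu_0},\Pi_{\theta\nu_1})\le N^{-2}$.

Then $\mathcal R(F;n,N)\ge\Delta/(3W)$ for all large $n$.

*Proof.* Since $\Delta\le2BW$, we have $1/(2B^2)\le W\le B$. Put $G=\lfloor N/W\rfloor=N^{1+o(1)}$. Take $G$ translates of $S$, far enough apart for $F$ to be additive over them. Under hypothesis $b\in\{0,1\}$, place an independent copy of $\nu_b$ on each translate. Let $\bar\nu$ be their sum and $T=|\bar\nu|$. Draw the data from $\mu=\bar\nu/T$, or from a fixed point of one translate if $T=0$. By (a), $\mathbb E|T-N|\le N^{1/2+o(1)}$.

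We can realize $\Pi_{\bar\nu}$ as $X_Z$ with $Z\sim\mathrm{Poi}(T)$, and then $\mathbb E|Z-N|\le N^{1/2+o(1)}$. The variable $F(X_Z)$ is a sum of $G$ independent terms with mean $m_b=\mathbb EF(\Pi_{\nu_b})$ and second moment at most $B^2(B+B^2)$. By stability,
$$
\mathbb E_b|F(X_N)-Gm_b|\le N^{1/2+o(1)}.\tag{2}
$$

Listing the points of $\Pi_{\theta\bar\nu}$ in random order produces $(x_1,\dots,x_{Z'})$ with $Z'\sim\mathrm{Poi}(\theta T)$, and $\mathbb P(Z'<n)\to0$. By (c), the two laws of $(x_1,\dots,x_n)$ are therefore at total variation distance at most $GN^{-2}+o(1)=o(1)$. So every forecast satisfies
$$
\mathbb E_0|\hat F-Gm_0|+\mathbb E_1|\hat F-Gm_1|\ge(1-o(1))\,G\Delta .
$$
Together with (2), this gives $\mathcal R\ge(1-o(1))\Delta/(2W)-N^{-1/2+o(1)}$. The last term is negligible because $\Delta/W\ge B^{-2}$. $\square$

The next lemma is of a standard type [4, 14]. A short proof is in the Appendix.

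**Lemma 6 (Matching moments).** For every $a>0$ there is $\delta>0$ with the following property. For each integer $J\ge2$ there are random variables $\lambda_0,\lambda_1\in[0,aJ^2]$ with the same first $J$ moments, with mean at most $Ca$, and with $|\mathbb Ee^{-\lambda_0}-\mathbb Ee^{-\lambda_1}|\ge\delta$.

**Theorem 7 (Horizon).** Let $F$ be $\beta_0(\cdot,r)$, or a persistence statistic that is not identically zero, and let $N=N(n)\ge n$. Then
$$
\mathcal R(F;n,N)\to0\quad\Longleftrightarrow\quad N=o(n\log n).
$$

*Proof.* Sufficiency follows from Theorems 3 and 4. For necessity, pass to a subsequence on which $N\ge cn\log n$. Put $\theta=2n/N$ and $J=\lceil2\log_2N\rceil$. Since $\log N\le(1+1/c)N/n$, the product $\theta J$ is bounded. Fix $a>0$ with $2e\theta aJ\le1/2$ throughout.

Let $S$ be an inclusion-minimal finite set with $F(S)\ne0$. Let $\nu_b$ give mass $\lambda_b$ from Lemma 6 to one point of $S$, and mass $1$ to each other point. By minimality,
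$$
\mathbb EF(\Pi_{\nu_b})=F(S)\,(1-e^{-1})^{|S|-1}\,(1-\mathbb Ee^{-\lambda_b}).
$$
So (a) and (b) hold, with $W$ bounded and $\Delta$ bounded below.

For (c), expand each Poisson probability $e^{-\xi}\xi^i/i!$ in powers of $\xi=\theta\lambda_b$. The terms of degree at most $J$ have equal expectations. The absolute coefficients of degree $l$, summed over $i$, equal $2^l/l!$. Hence
$$
\mathrm{TV}\le\sum_{l>J}\frac{(2\theta aJ^2)^l}{l!}\le\sum_{l>J}(2e\theta aJ)^l\le2^{-J}\le N^{-2}.
$$
Lemma 5 now bounds the risk away from zero. $\square$

## 6. A logarithmic barrier for the homology group $H_0$

The forecast of Theorem 3 ignores all clusters with more than about $\log n$ points. We now show that this loss is essentially unavoidable from dimension two on.

**Theorem 8 (Optimal accuracy).** Fix $d\ge2$ and $t>1$. There is a constant $C_t$ such that, for all large $n$,
$$
\frac1{\log n\,(\log\log n)^{C_t}}\ \le\ \mathcal R_d(n,\lceil tn\rceil)\ \le\ \frac{Ct}{\log n}.
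$$
The lower bound holds already for $r=1/2$ and distributions supported on $\mathbb Z^2$.

At radius $1/2$, the clusters of a dataset in $\mathbb Z^2$ are the nearest-neighbor components of its occupied sites. Fix $\theta\in(1/t,1)$. We call $\Pi_{\theta\nu}$ the *present* and $\Pi_\nu$ the *future* of a measure $\nu$. A site of mass one is occupied in them with respective probabilities
$$
q=1-e^{-\theta}\quad<\quad q'=1-e^{-1}.
$$
Below, $C_t$ denotes constants depending only on $t$ and this choice of $\theta$.

### 6.1. Switches that cannot be read in the present

We first build a connection whose state is reliable in the future but nearly invisible in the present.

**Lemma 9 (Hidden switch).** For every $H\ge2$ there are positive integers $\ell,w\le H^{C_t}$ and two laws, *on* and *off*, for a random set of *live* sites in an array of $w$ rows of length $\ell$. When each live site receives mass one:

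(i) under the off law, no row is ever fully occupied;

(ii) under the on law, some row is fully occupied in the future with probability at least $1-e^{-H}$;

(iii) the two laws of the present are at total variation distance at most $1/H$.

*Proof.* The rows are independent. In one row, give a live set $\Lambda\subset\{1,\dots,\ell\}$ the weight $(1-q)^{\ell-|\Lambda|}$. Restrict to even $\ell-|\Lambda|$ for the on law, and to odd $\ell-|\Lambda|$ for the off law. The respective normalizing constants are
$$
Z_\pm=\tfrac12\big((2-q)^\ell\pm q^\ell\big),\qquad 1\le Z_+\le2^\ell .
$$
An off row always lacks a site, which proves (i).

Let $O$ be a proper subset of the row. Exactly half of its supersets have each parity. So the probability that $O$ is the occupied set in the present is
$$
Z_\pm^{-1}\,2^{\ell-|O|-1}\,q^{|O|}(1-q)^{\ell-|O|}.
$$
Thus the off law of the occupied set is the on law conditioned on the row not being full. Given the occupied set, the multiplicities have the same law in both cases. The total variation distance for one row is therefore $q^\ell/Z_+$. In the future, an on row is full with probability $(q')^\ell/Z_+$.

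Choose
$$
\ell=\Big\lceil\frac{\log(2H^2)}{\log(q'/q)}\Big\rceil,\qquad w=\Big\lceil\frac{HZ_+}{(q')^\ell}\Big\rceil .
$$
Then (ii) holds, and the total variation distance for the array is at most $wq^\ell/Z_+\le2H(q/q')^\ell\le1/H$. Finally, $w\le2H(2/q')^\ell\le H^{C_t}$. $\square$

### 6.2. Sharing a bit along a narrow walk

A single switch leaks far more than Lemma 5 allows. We reduce the leak by splitting a bit into $L$ shares, all of which are needed to learn anything about it. The usual scheme takes random bits with prescribed parity, and adds them by letting two strands cross. In the plane, crossing strands merge. One can instead draw the partial sums as a walk, but independent shares then require a strip of width about $\sqrt L$. The next lemma makes the width polylogarithmic while keeping perfect secrecy.

**Lemma 10 (Narrow secret sharing).** Let $h\ge2$, $L=2^{h-1}$ and $M=6h^4$. There are probability laws $P_0,P_1$ on integer vectors $y\in(-M/2,M/2]^L$ such that:

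(i) under $P_b$, the sum $y_1+\dots+y_L$ has parity $b$;

(ii) any $L-1$ coordinates have the same joint law under $P_0$ and $P_1$;

(iii) under both laws, $\max_i|y_1+\dots+y_i|\le M$ with probability tending to one as $h\to\infty$.

*Proof.* Identify the vectors with elements of $(\mathbb Z/M)^L$. The function
$$
\phi(u)=\cos^{4h^3}(\pi u/M)
$$
is nonnegative. It is also a nonnegative combination of the characters $e^{2\pi iju/M}$ with $|j|\le2h^3$. For each dyadic interval $I\subset\{1,\dots,L\}$, including singletons, put $y_I=\sum_{i\in I}y_i$. Define
$$
P(y)=\frac1Z\prod_I\phi(y_I),
$$
where $Z>0$ normalizes the sum.

Each index $i$ lies in exactly $h$ dyadic intervals. As a function of $y_i$, the law $P$ therefore has frequencies of absolute value at most $2h^4<M/2$. It is orthogonal to $(-1)^{y_i}$, which has frequency $M/2$. Hence, for every $i$ and all values of the other coordinates,
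$$
\sum_{y_i}(-1)^{y_1+\dots+y_L}P(y)=0.\tag{3}
$$
In particular, both parities have probability $1/2$. Let $P_b$ be $P$ conditioned on parity $b$. Then $P_0-P_1=2(-1)^{y_1+\dots+y_L}P$, and (3) proves (ii).

For (iii), fix $I$ and write $P(y_I\equiv u)=\phi(u)\psi(u)/Z$, where
$$
\psi(u)=\sum_{y:\ y_I\equiv u}\ \prod_{I'\ne I}\phi(y_{I'}).
$$
The product is a nonnegative combination of characters of $(\mathbb Z/M)^L$. The sum of a character over the subgroup $\{y_I\equiv0\}$ is nonnegative, and its sum over any coset has the same modulus. Thus $\psi(u)\le\psi(0)$. Since $\phi(0)=1$,
$$
P(y_I\equiv u)\le\phi(u)\,P(y_I\equiv0)\le\phi(u).
$$

Suppose $u$ has distance at least $M/(4h)$ from $M\mathbb Z$. The inequality $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$ gives $\phi(u)\le e^{-\pi^2h/8}\le e^{-h}$. There are fewer than $2^h$ dyadic intervals, and $P_b\le2P$. So, outside an event of $P_b$-probability at most $2M(2/e)^h=o(1)$, every $y_I$ has distance less than $M/(4h)$ from $M\mathbb Z$.

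In that case the integer sums themselves satisfy $|y_I|<M/(4h)$, by induction on $|I|$. Indeed, adding the sums of two halves gives an integer of absolute value below $M/2$, so no reduction modulo $M$ occurs. Every initial segment is a disjoint union of at most $h$ dyadic intervals, and (iii) follows. $\square$

### 6.3. The planar network

*Proof of Theorem 8.* The upper bound is Theorem 3. For the lower bound, let $N=\lceil tn\rceil$ and choose $L=2^{h-1}$ with $2\log_2N\le L<4\log_2N$. Put $M=6h^4$ and $H=72M^2$.

*Step 1: drawing the shares.* A *block* is the square grid graph with columns $0,\dots,2M+2$ and rows $-M,\dots,M$, without the vertical edges of its first and last columns. It has $2(2M+1)^2\le18M^2$ edges.

Given an integer $s\ge0$, mark one path for each row $j$ with $|j|,|j+s|\le M$. The path follows row $j$ from the first column to column $M+1-j$, climbs to row $j+s$, and follows that row to the last column. Higher paths climb earlier, so the paths are vertex-disjoint. For $s<0$, use the mirror image of the pattern for $-s$ in the horizontal axis.

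Concatenate $L$ blocks, ending at column $E=L(2M+2)$, and mark block $i$ using $s=y_i$. When the partial sums of $y$ lie in $[-M,M]$, the marked component of $(0,0)$ is a path ending at $(E,\,y_1+\dots+y_L)$.

Add a fixed *frame*. It consists of the edges from $(E,j)$ to $(E+1,j)$ for even $j\in[-M,M]$, together with the polygonal path
$$
(E+1,-M)\to(E+1,M+1)\to(-1,M+1)\to(-1,0)\to(0,0).
$$
Suppose the partial sums lie in $[-M,M]$ and the last frame edge is removed. Then its two endpoints are connected through marked and frame edges exactly when $\sum y_i$ is even.

*Step 2: replacing edges by sites.* Take $\ell,w$ from Lemma 9, put $c=2w+2$ and $D=2c+\ell+1$, and dilate the picture by $D$. All lattice sites on frame edges are called *wire sites*.

Replace each block edge, marked or not, by a switch. For the edge from $(0,0)$ to $(D,0)$, its wire sites are the lattice points of
$$
\big([0,c]\cup[D-c,D]\big)\times\{0\}\qquad\text{and}\qquad\{c,D-c\}\times[0,2w],
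$$
and its array is $\{c+1,\dots,c+\ell\}\times\{2,4,\dots,2w\}$. Translate this for the other horizontal edges, and exchange coordinates for vertical edges.

Different rows of an array are not adjacent. Since $c=2w+2$, the sites belonging to different edges communicate only through common endpoints of those edges. When its wire sites are occupied, a switch joins its endpoints exactly when one row of its array is fully occupied.

Let $o=(-1,0)$ in the dilated lattice. It lies on the last frame edge and has exactly two neighbors among our sites. Define $\nu_b$ as follows. Draw $y$ from $P_b$. Independently given $y$, use the on law for each marked switch and the off law for every other switch. Give mass $1$ to live sites, and mass $H$ to all wire sites except $o$. Also put $\nu_b'=\nu_b+H\delta_o$.

There are at most $LH^{C_t}$ sites, so
$$
|\nu_b|\le|\nu_b'|\le\log n\,(\log\log n)^{C_t}.\tag{4}
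$$
The law of the mass in block $i$ depends only on $y_i$. By Lemma 10(ii), $\mathbb E|\nu_0|=\mathbb E|\nu_1|$, and likewise for $\nu_0',\nu_1'$. The cluster count is $4$-stable on $\mathbb Z^2$. So both pairs satisfy condition (a) of Lemma 5.

*Step 3: the present hides $b$.* Let $R_{i,s}$ be the law of the present on the arrays of block $i$, given $y_i=s$. Let $R_{i,*}$ be the corresponding law with all switches off. By Lemma 9(iii),
$$
\|R_{i,s}-R_{i,*}\|_1\le2\cdot18M^2/H=1/2 .
$$
The difference between the laws of the present on all arrays, for $b=0$ and $b=1$, is
$$
\sum_y(P_0-P_1)(y)\bigotimes_{i=1}^LR_{i,y_i}=\sum_y(P_0-P_1)(y)\bigotimes_{i=1}^L\big(R_{i,y_i}-R_{i,*}\big).\tag{5}
$$
To check the equality, expand the product on the right. A term containing some $R_{i,*}$ does not depend on $y_i$, so its sum vanishes by Lemma 10(ii).

The right side of (5) has norm at most $2\cdot2^{-L}$. The points on wire sites are independent of the arrays and of $b$. Hence both pairs satisfy condition (c), with total variation distance at most $2^{-L}\le N^{-2}$.

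*Step 4: the future reveals $b$.* Obtain $\Pi_{\nu_b'}$ from $\Pi_{\nu_b}$ by adding an independent Poisson number of points at $o$. Put
$$
Y_b=\beta_0(\Pi_{\nu_b},\tfrac12)-\beta_0(\Pi_{\nu_b'},\tfrac12)\in\{-1,0,1\}.
$$
Each wire site is empty in $\Pi_{\nu_b'}$ with probability $e^{-H}$, and each on switch lacks a full row with probability at most $e^{-H}$. Since $LH^{C_t}e^{-H}\to0$, with probability $1-o(1)$ none of these failures occurs and the partial sums lie in $[-M,M]$.

On that event, Step 1 shows that including $o$ closes a cycle if $b=0$ and merges two clusters if $b=1$. Therefore $\mathbb EY_1-\mathbb EY_0=1-o(1)$. By the triangle inequality, at least one of the pairs $(\nu_0,\nu_1)$ and $(\nu_0',\nu_1')$ has $\Delta\ge1/3$ for large $n$. Apply Lemma 5 to that pair and use (4). $\square$

**Remark 2 (Vertex sampling).** In the model of [10], each vertex of a fixed graph is observed with probability $q<1$. Lemma 9 holds for this $q$ with $q'=1$, and (5) is unchanged. Take as parent graph the subgraph of $\mathbb Z^2$ induced by the sites of positive mass in many independent, distant copies of the network. Its number of components is a sum of independent terms, and the testing argument of Lemma 5 applies. For graphs with at most $V$ vertices, the error is at least $V/(\log V(\log\log V)^{C_q})$. This holds for every $q\in(0,1)$, even when lattice positions are revealed.

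**Remark 3 (Grid connectivity).** A polynomial of degree less than $L$ in the edge indicators of Step 1 has the same mean under $P_0$ and $P_1$, since each monomial misses a block. Hence approximating two-terminal connectivity within $1/3$, on a grid of length $E$ and width $O(\log^4E)$, requires degree $\Omega(E/\log^4E)$. For comparison, [16] proves a quantum query lower bound $\Omega(E^{1-\varepsilon})$ at logarithmic width.

## 7. Conclusion

A scale that is over-refined in the sense of [1] can still be forecast. For every distribution, a sample of size $n$ determines the cluster counts and the persistence statistics of a sample of size $N=o(n\log n)$ up to an error $o(N)$, and no longer horizon is possible. In this respect clusters behave like species.

Their accuracy is very different. Doubling a sample allows species to be predicted with normalized error about $n^{-1/2}$, and clusters on the line with polynomially small error. In dimension two and higher, any fixed proportional increase forces an error $(\log n)^{-1+o(1)}$. The cause is the presence of clusters with slightly more than $\log n$ points, for which the data cannot tell whether a future link will close a cycle or join two components.

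The power of $\log\log n$ in Theorem 8 is not determined here. Neither are the exact exponent on the line and the rates for persistence statistics of positive degree.

## Appendix. Proofs

**Proof of Lemma 1.** For $|u|<1$, the point $z=t(1-u)$ satisfies $|z|^2<2t\operatorname{Re}z$. Hence
$$
h(u)=(1-u)^kg(t(1-u))
$$
is holomorphic in the unit disc and bounded by $A2^k$. Put $u_j=1-z_j/t\in[\frac12,1)$ and
$$
B(u)=\prod_{j=0}^J\frac{u_j-u}{1-u_ju},\qquad a_j=-\frac{(1-u_j)^kB(0)}{u_jB'(u_j)}.
$$
For $\max_ju_j<s<1$, the residue theorem gives
$$
\frac1{2\pi i}\oint_{|u|=s}\frac{B(0)h(u)}{uB(u)}\,du=g(t)-\sum_ja_jg(z_j).
$$
As $s\to1$, $|B|\to1$ uniformly on the contour. So the right side has modulus at most $A2^kB(0)\le A2^ke^{-J/(4t)}$.

Next, $1-u_iu_j\le(z_i+z_j)/t\le1/t$ and $|u_i-u_j|=|i-j|/(4Jt)$. Therefore
$$
|B'(u_j)|=\frac1{1-u_j^2}\prod_{i\ne j}\frac{|u_i-u_j|}{1-u_iu_j}\ge\frac{j!\,(J-j)!}{(4J)^J}.
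$$
Since $B(0)/u_j\le1$, we obtain $\sum_j|a_j|\le(4J)^J2^J/J!\le(8e)^J$. $\square$

**Proof of Lemma 6.** Let $\mathcal N=\{2,3\}\cup\{1,4,\dots,J^2\}$, and set
$$
w_x=\prod_{y\in\mathcal N\setminus\{x\}}\frac y{y-x},\qquad\sigma=\delta_0-\sum_{x\in\mathcal N}w_x\delta_x .
$$
By Lagrange interpolation, $\sigma$ annihilates all polynomials of degree at most $J+1$. For $1\le j\le J$,
$$
\prod_{1\le i\le J,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(J!)^2}{(J-j)!\,(J+j)!}\le2 .
$$
The factors from the nodes $2$ and $3$ then give $|w_{j^2}|\le Cj^{-4}$. The weights $w_2,w_3$ are bounded because $\sum j^{-2}<\infty$. Thus $\int(1+x)\,d|\sigma|\le C$.

Let $\xi_x$ be independent exponential variables of rate $x$. Partial fractions of the Laplace transform $\prod_x x/(x+s)$ give
$$
\int e^{-ax}\,d\sigma(x)=1-\sum_{x\in\mathcal N}w_xe^{-ax}=\mathbb P\Big(\sum_{x\in\mathcal N}\xi_x\le a\Big).
$$
This is at least the corresponding probability for $J=\infty$, which is positive. Indeed, a sufficiently remote tail of the series has mean below $a/4$, so it is at most $a/2$ with probability at least $1/2$. Independently, the remaining finite sum is at most $a/2$ with positive probability.

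The positive and negative parts of $\sigma$ have the same mass, which lies between $1$ and $C$. Normalize them to obtain the laws of $\lambda_0/a$ and $\lambda_1/a$. $\square$
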